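# Buffered Remote Control under Denial-of-Service: A Short Proof of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Tesi (2017a) gave a stability condition for a linear process that is controlled through a buffer of predicted inputs over a network under Denial-of-Service (DoS). Their setting assumes an exact model, noisy full-state measurements, sufficiently fast actuator sampling, and DoS of sufficiently small average frequency and duration. The condition is that the prediction horizon exceed an explicit fraction of a bound on the time between successful transmissions. We give a short, self-contained proof of their theorem. The Lyapunov function is evaluated only along the disturbance-free trajectory that each packet describes, and disturbance and noise enter once, at the end, by superposition. In the same setting, the argument also gives a weaker requirement on the horizon.

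## 1. Introduction

A DoS attack on a networked control system blocks packets and leaves the process without feedback for some time. One defense is to send a list of future inputs in every packet, so that the actuator has something to apply while the network is down. If an attack outlasts the list, stability depends on whether the decay obtained from the stored inputs outweighs the growth that may follow.

De Persis and Tesi (2015) describe DoS through bounds on its frequency and duration. For this model, Feng and Tesi (2016) bound the time between successful transmissions and analyze a predictor co-located with the actuator. Feng and Tesi (2017a) treat a remote predictor with a finite buffer, and their main theorem is our subject. A journal version (Feng and Tesi, 2017b) also covers independently jammed channels.

The proof in (Feng and Tesi, 2017a) is the simplest earlier proof we know; of the journal version we have consulted only the abstract. That proof differentiates a Lyapunov function along the true state, so disturbance and noise appear in every step. It needs an appendix on the perturbed prediction error, two applications of Young's inequality, a case distinction for a forced differential inequality, and a two-case induction.

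We follow instead the trajectory that starts from the last measurement and receives the buffered inputs with no disturbance. Along it the predictions are exact, so every estimate is homogeneous. The process receives the same input, so the controller cancels from the difference between the two trajectories. One scalar recursion then gives both boundedness and convergence, and none of the steps listed above is needed.

The ingredients have precedents. Examining a networked loop from one successful transmission to the next is standard in model-based control (Montestruque and Antsaklis, 2004). It is also standard in packetized predictive control when the buffer covers every dropout (Quevedo and Nešić, 2011; Nagahara et al., 2014). Splitting the state into a nominal part and an error is familiar from tube-based predictive control (Mayne et al., 2005), and Findeisen et al. (2011) deduce robustness of buffered schemes from properties of the delay-free loop. The covering idea in Lemma 1, the sampling estimate in Lemma 2, the bound on the last held sample, and the formula for the prediction error come from Feng and Tesi (2016, 2017a). Our contribution is to arrange these ideas so that no perturbed Lyapunov analysis is required. Every lemma we use is proved here.

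### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $v'$ for a transpose, and $|S|$ for Lebesgue measure. For symmetric positive definite $P$, let $\|v\|_P:=(v'Pv)^{1/2}$. The logarithmic norm $\mu_A$ is the largest eigenvalue of $(A+A')/2$; it satisfies $\|e^{Ar}\|\le e^{\mu_Ar}$ for $r\ge0$. Signals are measurable, and $f$ is bounded if $\sup_t\|f(t)\|<\infty$.

## 2. Framework and paper outline

### 2.1 Process dynamics and network

The model is that of Feng and Tesi (2017a):
$$
\dot x(t)=Ax(t)+Bu(t)+d(t),\qquad y(t)=x(t)+n(t). \tag{1}
$$
Here $d$ is a disturbance and $n$ is measurement noise, and we set $w:=[d'\ n']'$. The pair $(A,B)$ is stabilizable, and $K$ is chosen so that $\Phi:=A+BK$ is Hurwitz.

Transmissions are attempted at $t_k=k\Delta$, $k=0,1,\dots$, where $\Delta>0$. An attempt fails exactly when it falls in a DoS interval. The successful attempts are denoted $z_0<z_1<\cdots$.

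### 2.2 Control objective

We call the closed loop *stable* if two properties hold for every $x(0)$ and every bounded $w$. First, all its signals are bounded. Second, they all tend to zero if $w$ does.

### 2.3 Denial-of-Service: Assumptions

The DoS intervals are $H_i=\{h_i\}\cup[h_i,h_i+\tau_i[$, with $h_i,\tau_i\ge0$. Let $N(\tau,t)$ count those that start in $[\tau,t[$, and let $\Xi(\tau,t):=[\tau,t]\cap\bigcup_iH_i$.

**Assumption 1** (DoS frequency). For some $\eta\ge0$ and $\tau_D>0$, we have $N(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $0\le\tau\le t$.

**Assumption 2** (DoS duration). For some $\kappa\ge0$ and $T>1$, we have $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $0\le\tau\le t$.

We work under the condition
$$
\frac1T+\frac{\Delta}{\tau_D}<1, \tag{2}
$$
and define
$$
Q:=(\kappa+\eta\Delta)\Big(1-\frac1T-\frac{\Delta}{\tau_D}\Big)^{-1}.
$$

### 2.4 Previous work and paper outline

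Fix a symmetric positive definite $M$, and let $P$ solve $\Phi'P+P\Phi+M=0$. Let $\lambda_1$ and $\lambda_2$ be the smallest and largest eigenvalues of $P$. Let $\gamma_1$ be the smallest eigenvalue of $M$, and put $\gamma_2:=\|2PBK\|$. Fix $\sigma>0$ with $\sigma\gamma_2<\gamma_1$, and set
$$
\omega_1:=\frac{\gamma_1-\sigma\gamma_2}{2\lambda_2}>0,\qquad
\omega_2:=\frac{\gamma_2(2+\sigma)}{\lambda_1}\ge0 .
$$
The actuator sampling period $\delta$ is required to satisfy
$$
\delta\le
\begin{cases}
\dfrac1{\mu_A}\log\Big(1+\dfrac{\sigma}{1+\sigma}\,\dfrac{\mu_A}{\max\{\|\Phi\|,1\}}\Big), & \mu_A>0,\\[2ex]
\dfrac{\sigma}{1+\sigma}\,\dfrac1{\max\{\|\Phi\|,1\}}, & \mu_A\le0 .
\end{cases} \tag{3}
$$

**Theorem 1** (Feng and Tesi, 2017a, Theorem 2). *Let the process (1) be driven by the controller of Section 3, with buffer size $h$ and with $\delta$ satisfying (3). Suppose that Assumptions 1 and 2 and condition (2) hold. Then the closed loop is stable if*
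$$
h\delta>\frac{\omega_2}{\omega_1+\omega_2}(Q+\Delta). \tag{4}
$$

Section 3 defines the controller and the trajectory associated with a packet. Section 4 proves Theorem 1 with $2\omega_1$ in place of $\omega_1$. From (3) we use only the inequality
$$
\|\Phi\|\int_0^\delta\|e^{Ar}\|\,dr\le\frac{\sigma}{1+\sigma}, \tag{5}
$$
which follows by integrating $\|e^{Ar}\|\le e^{\mu_Ar}$.

## 3. Remote control architecture

Let $b,h\ge1$ be integers and $\delta=\Delta/b$. Put $A_\delta:=e^{A\delta}$ and $B_\delta:=\int_0^\delta e^{Ar}B\,dr$. At time $z_m$, the controller computes the predictions
$$
\alpha_p(z_m)=(A_\delta+B_\delta K)^p\,y(z_m),\qquad p=0,\dots,h-1, \tag{6}
$$
and overwrites the buffer with the inputs $K\alpha_p(z_m)$. The actuator applies each input for a time $\delta$ and holds the last one until a new packet arrives. Thus $u=0$ on $[0,z_0[$, and for $0\le s<z_{m+1}-z_m$,
$$
u(z_m+s)=K\alpha_{p(s)}(z_m),\qquad p(s):=\min\{\lfloor s/\delta\rfloor,h-1\}. \tag{7}
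$$

The *nominal trajectory* of this packet is the continuous solution, for $s\ge0$, of
$$
\dot\xi(s)=A\xi(s)+BKa(s),\qquad a(s):=\xi(p(s)\delta),\qquad \xi(0)=y(z_m). \tag{8}
$$
Integrating over one sampling period gives $\xi((p+1)\delta)=(A_\delta+B_\delta K)\xi(p\delta)$ for $p\le h-1$. Hence $\xi(p\delta)=\alpha_p(z_m)$ for these $p$, and
$$
Ka(s)=u(z_m+s),\qquad 0\le s<z_{m+1}-z_m. \tag{9}
$$
So the process and the nominal trajectory receive the same input until the next packet arrives.

## 4. Main result

We first bound the time for which a packet stays in use. We then estimate its nominal trajectory, and finally return to the process.

### 4.1 Key lemma

**Lemma 1** (Feng and Tesi, 2016). *Under Assumptions 1 and 2 and condition (2), infinitely many transmissions succeed, $z_0\le Q$, and $\Delta\le z_{m+1}-z_m\le Q+\Delta$ for all $m$.*

*Proof.* It suffices to show that $\ell\Delta\le Q$ whenever $\ell\ge1$ consecutive attempts $t_k,\dots,t_{k+\ell-1}$ fail. For each of them choose a DoS interval containing it. Let $\tau\le t_k$ be the earliest start of a chosen interval, and let $t:=t_k+\ell\Delta$.

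The chosen intervals all start in $[\tau,t[$, and the earliest contains $[\tau,t_k]$. Once each is extended to the right by $\Delta$, they cover $[\tau,t[$. Therefore
$$
t-\tau\le|\Xi(\tau,t)|+\Delta N(\tau,t)\le\kappa+\eta\Delta+\Big(\frac1T+\frac\Delta{\tau_D}\Big)(t-\tau),
$$
which gives $\ell\Delta\le t-\tau\le Q$. ∎

### 4.2 Nominal behavior within the prediction horizon

**Lemma 2.** *Under (5), for $p=0,\dots,h-1$ and $s\in[p\delta,(p+1)\delta]$,*
$$
\|\xi(s)-\xi(p\delta)\|\le\sigma\|\xi(s)\| .
$$

*Proof.* On this interval, $\phi(s):=\xi(s)-\xi(p\delta)$ starts at zero and solves $\dot\phi=A\phi+\Phi\xi(p\delta)$. Thus $\phi(s)=\int_0^{s-p\delta}e^{Ar}\,dr\;\Phi\xi(p\delta)$, and (5) gives
$$
(1+\sigma)\|\phi(s)\|\le\sigma\|\xi(p\delta)\|\le\sigma\|\xi(s)\|+\sigma\|\phi(s)\| .
$$
Subtracting $\sigma\|\phi(s)\|$ proves the claim. ∎

Let $V(s):=\|\xi(s)\|_P^2$. Since $\dot\xi=\Phi\xi+BK(a-\xi)$, we have, except at finitely many instants,
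$$
\dot V\le-\gamma_1\|\xi\|^2+\gamma_2\|\xi\|\,\|a-\xi\| . \tag{10}
$$
On $[0,h\delta]$, Lemma 2 turns this into $\dot V\le-(\gamma_1-\sigma\gamma_2)\|\xi\|^2\le-2\omega_1V$. Hence
$$
V(s)\le e^{-2\omega_1s}\,V(0),\qquad 0\le s\le h\delta. \tag{11}
$$

### 4.3 Nominal behavior outside the prediction horizon

For $s\ge h\delta$, the sample $a=\xi((h-1)\delta)$ is constant. Lemma 2 with $p=h-1$ and $s=h\delta$ gives $\|a\|\le(1+\sigma)\|\xi(h\delta)\|$. Define
$$
U(s):=V(h\delta)+\gamma_2\int_{h\delta}^s\|\xi(r)\|\big(\|\xi(r)\|+\|a\|\big)\,dr .
$$
Then $U(s)\ge V(h\delta)$ by definition, and $U(s)\ge V(s)$ by (10). So both $\|\xi(h\delta)\|$ and $\|\xi(s)\|$ are at most $\sqrt{U(s)/\lambda_1}$, and
$$
\dot U=\gamma_2\|\xi\|\big(\|\xi\|+\|a\|\big)\le\frac{\gamma_2(2+\sigma)}{\lambda_1}\,U=\omega_2U .
$$
Hence
$$
V(s)\le U(s)\le e^{\omega_2(s-h\delta)}\,V(h\delta),\qquad s\ge h\delta. \tag{12}
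$$

### 4.4 Stability analysis

**Theorem 2.** *Let the process (1) be driven by the controller (6)–(7), with $\delta$ satisfying (5). Suppose that Assumptions 1 and 2 and condition (2) hold. Then the closed loop is stable if*
$$
h\delta>\frac{\omega_2}{2\omega_1+\omega_2}(Q+\Delta). \tag{13}
$$

Since (3) implies (5) and (4) implies (13), this contains Theorem 1.

*Proof.* Put $L:=Q+\Delta$ and $\theta:=\min\{1,h\delta/L\}$. By (13) and $\omega_1>0$,
$$
2\beta:=(2\omega_1+\omega_2)\theta-\omega_2>0 .
$$
For $0\le s\le L$ we have $\min\{s,h\delta\}\ge\theta s$, so (11) and (12) give
$$
V(s)\le e^{\omega_2s-(2\omega_1+\omega_2)\min\{s,h\delta\}}\,V(0)\le e^{-2\beta s}\,V(0). \tag{14}
$$

Now let $0\le s\le z_{m+1}-z_m$, so that $s\le L$ by Lemma 1. By (9), the difference $\varepsilon(s):=x(z_m+s)-\xi(s)$ solves $\dot\varepsilon=A\varepsilon+d(z_m+s)$ with $\varepsilon(0)=-n(z_m)$. Therefore
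$$
y(z_m+s)=\xi(s)+n(z_m+s)-e^{As}n(z_m)+\int_0^se^{A(s-r)}d(z_m+r)\,dr .
$$
With $c:=\sqrt{\lambda_2}\,(2+L)e^{\|A\|L}$, the triangle inequality and (14) yield
$$
\|y(z_m+s)\|_P\le e^{-\beta s}\|y(z_m)\|_P+c\sup_{[z_m,z_m+s]}\|w\| . \tag{15}
$$

Write $Y_m:=\|y(z_m)\|_P$, $W_m:=\sup_{[z_m,z_{m+1}]}\|w\|$ and $q:=e^{-\beta\Delta}<1$. Taking $s=z_{m+1}-z_m\ge\Delta$ in (15) gives
$$
Y_{m+1}\le qY_m+cW_m .
$$
For bounded $w$, it follows that $Y_m$ is bounded and that $(1-q)\limsup Y_m\le c\limsup W_m$. In particular, $Y_m\to0$ if $w\to0$.

By (15), (6) and (7), the signals $y$, $x=y-n$, $\alpha_p$ and $u$ are bounded on $[z_m,z_{m+1}[$ by a fixed multiple of $Y_m+W_m$. They are also bounded on the finite interval $[0,z_0[$, where $u=0$. Both stability properties follow. ∎

**Remark 1.** Iterating (15) gives, for $t\ge z_0$, the explicit estimate
$$
\|y(t)\|_P\le e^{-\beta(t-z_0)}\|y(z_0)\|_P+\frac{2c}{1-q}\sup_{[0,t]}\|w\| .
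$$

**Remark 2.** The original proof spends half of the decay rate in Young's inequality to absorb $w$. The nominal trajectory is unforced and keeps the whole rate, which accounts for the factor $2$ in (13).

**Remark 3.** Let $D:=(2\omega_1+\omega_2)h\delta-\omega_2\Delta$. Under (2), condition (13) is equivalent to
$$
D>0\qquad\text{and}\qquad\frac1T+\frac\Delta{\tau_D}<1-\frac{\omega_2(\kappa+\eta\Delta)}{D}.
$$
This is Feng and Tesi's estimate of the gap between the remote and co-located architectures, again with $2\omega_1$ in place of $\omega_1$. As $h\to\infty$ it tends to (2), the condition for the co-located architecture.

## 5. A numerical example

We evaluate both conditions on the data reported in (Feng and Tesi, 2017a, Section 5). The control parameters are $\gamma_1=1$, $\gamma_2=2.1080$, $\lambda_1=0.2779$, $\lambda_2=0.4497$, $\|\Phi\|=1.9021$, $\mu_A=1.5$ and $\delta=\Delta=0.1$. The DoS parameters $\eta=3.1$, $\kappa=0.8442$ and $1/T+\Delta/\tau_D\approx0.7710$ give $Q+\Delta\approx5.14$.

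We choose $\sigma=0.26$, for which (3) holds. Recomputing both rates at this value gives $\omega_1\approx0.5025$ and $\omega_2\approx17.14$. The right-hand side of (4) is then about $4.99$, which requires $h\ge50$, the buffer size found in that paper. The right-hand side of (13) is about $4.86$, which requires $h\ge49$. For $h=50$, the time by which $Q+\Delta$ may exceed the horizon doubles, from about $0.147$ to about $0.293$.

The saving in buffer size is small, and both conditions remain worst-case bounds. Feng and Tesi report a satisfactory simulated response with $h=5$.

## 6. Concluding remarks

The stability theorem for buffered remote control follows from three facts. A packet stays in use for a time at most $Q+\Delta$. Its nominal trajectory contracts over that time. The measured state differs from that trajectory by a term that does not involve the input. Proving these facts separately removes disturbance and noise from the Lyapunov analysis and relaxes the horizon condition from (4) to (13).

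Like Theorem 1, our result assumes an exact model, full-state measurements, zero computation time and a common DoS signal on the two channels. It would be useful to know how much of the argument survives when these assumptions are relaxed.
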